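# WORST-CASE OPTIMAL RATES OF STRONG CONVERGENCE FOR THE SPLIT EQUALITY PROBLEM IN $p$-UNIFORMLY CONVEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a self-adaptive method for the consistent split equality problem in which the two domain spaces are uniformly convex and the target is any Banach space. It uses neither operator norms nor constants of convexity or smoothness, and it converges strongly to the Bregman projection of a given point onto the solution set. When a domain space is $p$-uniformly convex, we bound both the distance to the limit and the work done in that space, in terms of a modulus that every consistent problem possesses. For each concave bound on this modulus, the resulting rate of strong convergence is optimal up to a constant factor, even among randomized methods. Optimality is meant in the worst case over problems and over spaces, possibly nonseparable, with given exponents of convexity and smoothness.

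**Keywords.** Bregman distance; Lower complexity bound; Rate of strong convergence; Self-adaptive method; Split equality problem.

## 1. Introduction

Let $E_1,E_2,E_3$ be real Banach spaces, and let $C\subseteq E_1$ and $Q\subseteq E_2$ be nonempty, closed, and convex. The split feasibility problem (SFP) of Censor and Elfving [3] asks for a point of $C$ that a given linear operator sends into $Q$. Moudafi [12] extended it, in Hilbert spaces, to the split equality problem (SEP):

$$\text{find } x\in C,\ y\in Q \text{ such that } Ax=By,$$

where $A:E_1\to E_3$ and $B:E_2\to E_3$ are bounded linear operators. We write $E=E_1\times E_2$, $S=C\times Q$, $G(x,y)=Ax-By$, and $\Omega=\{w\in S:Gw=0\}$.

In 2008, Schöpfer et al. [17] treated the SFP in Banach spaces by means of Bregman projections. In 2022, Wang, Xu, and Shi [18] proposed the following iteration for the SEP:

$$\begin{cases} w_n=J_q^{E^*}[J_p^Ez_n-t_nG^*J_p^{E_3}Gz_n],\\ z_{n+1}=J_q^{E^*}[\alpha_nJ_p^Eu+(1-\alpha_n)(\beta_nJ_p^Ew_n+(1-\beta_n)J_p^E\Pi_Sw_n)].\end{cases}\tag{1.1}$$

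Their Theorem 3.1 states that (1.1) converges strongly to $\Pi_\Omega u$ when all three spaces are $p$-uniformly convex and uniformly smooth. The step size $t_n$ avoids $\|G\|$, but it involves the smoothness constant of $E^*$. No rate is given.

Strongly convergent Bregman methods are also known for more general inclusions in reflexive spaces; see [4] and the later papers [1, 22]. These results are qualitative as well.

Rates in norm have been studied in regularization theory. Nemirovsky [13] determined the optimal ones for unconstrained linear equations in Hilbert spaces. Jin [9] obtained rates for a dual gradient method under variational source conditions, and studied its acceleration, for a strongly convex penalty and a Hilbert target space. This suggests the following question.

**Question 1.1.** *How fast can a method converge in norm to $\Pi_\Omega u$ in $p$-uniformly convex spaces, and can the best worst-case rate be reached without knowing any constant of the problem or of the spaces?*

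To describe the answer, assume $\Omega\ne\emptyset$, let $\phi$ be the Bregman distance to $u$, and put

$$\omega(t)=\min_\Omega\phi-\inf\{\phi(w):w\in S,\ \|Gw\|\le t\},\qquad t\ge0. \tag{1.2}$$

A bound $\omega\le\psi$ is a form of the variational source condition of [8]. Some such bound with $\psi(0+)=0$ always holds in our setting (Lemma 2.4; compare [5]). We prove the following.

1. If $E_1,E_2$ are uniformly convex and $E_3$ is arbitrary, our method converges strongly to $\Pi_\Omega u=(\hat x,\hat y)$.
2. Suppose also that $E_1$ is $p$-uniformly convex and $E_3$ is $r$-uniformly smooth, where $r=1$ means no restriction. Let $1/\theta=1/p+1-1/r$, and let $\omega\le\psi$ with $\psi$ concave, nondecreasing, and nonzero. Without knowing $\psi$ or $r$, the method finds $(x,y)\in S$ with
$$\|Ax-By\|\le\varepsilon,\qquad\|x-\hat x\|=O\big(\psi(\varepsilon)^{1/p}\big).$$
It uses $O\big((\|A\|\psi(\varepsilon)^{1/p}/\varepsilon)^\theta+\log(2/\varepsilon)\big)$ evaluations of $A$, $A^*$, and the Bregman projection onto $C$. The corresponding statement for $y$, $B$, $Q$ holds in the same run.
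3. For all $p$ and $r$ there are spaces in which, for every such $\psi$, no deterministic or randomized method improves on this rate by more than a constant factor in the worst case.

The method is not a variant of (1.1), and it draws on several earlier ideas. It applies an accelerated scheme with the inexact line search of Nesterov [14] to a dual problem, as in [21]. Separate counts for two summands come from gradient sliding [10]. The closest parameter-free sliding method is that of Wu et al. [19], which bounds function values in $\mathbb R^n$ when one summand has a Lipschitz gradient. Coupling different time scales through a sum of Bregman distances is due to Zhang and Jaillet [23]. The exponent $\theta$ corresponds to the known one for general Hölder smooth convex minimization [6], although the lower bounds there do not concern linear operators or the distance to a solution. The main contribution of this paper is the pair of matching estimates in items 2 and 3.

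Section 2 collects definitions and lemmas. Section 3 contains the algorithm and its convergence theorem. Section 4 constructs the examples that prove optimality.

## 2. Preliminaries

For a Banach space $F$, the moduli of convexity and smoothness are

$$\delta_F(t)=\inf\Big\{1-\tfrac{\|x+y\|}2:\|x\|,\|y\|\le1,\ \|x-y\|\ge t\Big\},$$
$$\rho_F(t)=\sup\Big\{\tfrac{\|x+ty\|+\|x-ty\|}2-1:\|x\|=\|y\|=1\Big\}.$$

The space is *uniformly convex* if $\delta_F>0$ on $(0,2]$. It is *$p$-uniformly convex* if $\delta_F(t)\ge ct^p$ for some $c>0$, and *$r$-uniformly smooth* if $\rho_F(t)\le ct^r$ for some $c$. Every space is $1$-uniformly smooth. For $1\le r\le2$, let $s\in[2,\infty]$ be given by $1/r+1/s=1$. If $r>1$, the dual of an $r$-uniformly smooth space is $s$-uniformly convex [11]. The duality mapping is

$$J_px=\{x^*\in F^*:\langle x^*,x\rangle=\|x\|^p,\ \|x^*\|=\|x\|^{p-1}\}.$$

Throughout Sections 2 and 3, **$E_1$ and $E_2$ are uniformly convex, $E_3$ is any real Banach space, and $\Omega\neq\emptyset$.** Put $A_1=A$, $A_2=-B$, $C_1=C$, $C_2=Q$. We call $(E_i,C_i,A_i)$ *side $i$*.

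Fix exponents $p_i\ge2$ with conjugates $q_i$, a point $u=(u_1,u_2)\in E$, and $u_i^*\in J_{p_i}u_i$. The Bregman distances to $u_i$ and to $u$ are

$$\phi_i(x)=\frac{\|x\|^{p_i}}{p_i}-\langle u_i^*,x\rangle+\frac{\|u_i\|^{p_i}}{q_i},\qquad\phi(x_1,x_2)=\phi_1(x_1)+\phi_2(x_2).$$

These functions are nonnegative, continuous, strictly convex, and of superlinear growth. By reflexivity, $\phi$ has a unique minimizer $\hat w=(\hat x_1,\hat x_2)=\Pi_\Omega u$ on $\Omega$. Set $D=\phi(\hat w)$. If $p_1=p_2=p$ and $E$ carries the $\ell_p$-sum norm, then $\hat w$ is the limit considered in [18].

Let $\Theta_i(x,x')=\phi_i(x)+\phi_i(x')-2\phi_i\big(\frac{x+x'}2\big)\ge0$.

**Lemma 2.1.** [20] *(a) If $\{x_n\},\{x_n'\}\subset E_i$ are bounded and $\Theta_i(x_n,x_n')\to0$, then $\|x_n-x_n'\|\to0$.*

*(b) If $E_i$ is $p_i$-uniformly convex, there is $\kappa_i>0$, depending only on $E_i$ and $p_i$, such that $\Theta_i(x,x')\ge\kappa_i\|x-x'\|^{p_i}$ for all $x,x'\in E_i$.*

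For $\lambda,\mu\in E_3^*$, define

$$\mathcal L_i(x,\lambda)=\phi_i(x)+\langle\lambda,A_ix\rangle,\qquad P_i(\lambda)=\operatorname*{argmin}_{x\in C_i}\mathcal L_i(x,\lambda),$$
$$d_i(\lambda)=\mathcal L_i(P_i(\lambda),\lambda),\qquad R_i(\lambda,\mu)=\mathcal L_i(P_i(\mu),\lambda)-d_i(\lambda)\ge0.$$

The map $P_i$ is a Bregman projection. Indeed, for smooth $E_i$ we have $P_i(\lambda)=\Pi_{C_i}J_{q_i}^{E_i^*}(u_i^*-A_i^*\lambda)$. A *call to side $i$* is the computation of $P_i(\lambda)$ and $A_iP_i(\lambda)$ for one $\lambda$. It takes one application of $A_i^*$, one projection, and one application of $A_i$. An iteration of (1.1) costs as much as one call to each side.

**Lemma 2.2.** *(a) For each $\rho>0$ there is a bounded nondecreasing function $\chi$ with $\chi(0+)=0$ such that*

$$R_i(\lambda,\mu)\le\|\lambda-\mu\|\,\chi(\|\lambda-\mu\|)\quad\text{whenever }\|\lambda\|,\|\mu\|\le\rho.$$

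*(b) If $E_i$ is $p_i$-uniformly convex, then $R_i(\lambda,\mu)\le\big(\kappa_i^{-1/p_i}\|A_i\|\|\lambda-\mu\|\big)^{q_i}$ for all $\lambda,\mu$.*

*Proof.* Let $x=P_i(\mu)$ and $x'=P_i(\lambda)$. Comparing $x$ with $(x+x')/2$ gives $\mathcal L_i(x',\mu)-\mathcal L_i(x,\mu)\ge\Theta_i(x,x')$. Hence

$$0\le R_i(\lambda,\mu)\le\|A_i\|\|\lambda-\mu\|\|x-x'\|-\Theta_i(x,x').\tag{2.1}$$

By superlinear growth, $P_i$ is bounded on bounded sets. By (2.1) and Lemma 2.1(a), it is uniformly continuous on them. Now (a) follows from (2.1). For (b), use Lemma 2.1(b) and the inequality $at-\kappa t^p\le(\kappa^{-1/p}a)^q$, valid for $a,t\ge0$. □

Let $\mathbb B$ be the closed unit ball of $E_3^*$. Fix any selection $j$ of $J_2$ on $E_3$. For $\xi\in E_3$ and $z\in\mathbb B$, set

$$\tilde J\xi=\frac{j(\xi)}{\max\{1,\|\xi\|\}},\qquad H(\xi)=\max_{v\in\mathbb B}\Big\{\langle v,\xi\rangle-\frac{\|v\|^2}2\Big\},$$
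$$V(z,\xi)=\frac{\|z\|^2}2-\langle z,\xi\rangle+H(\xi).$$

The maximum is attained at $\tilde J\xi$. It equals $\|\xi\|^2/2$ if $\|\xi\|\le1$, and $\|\xi\|-1/2$ otherwise. Thus $V$ is nonnegative and convex in each variable, $V(\tilde J\xi,\xi)=0$, and $V(z,0)\le1/2$. Expanding the definition gives

$$\langle z-\tilde J\xi,\xi-\zeta\rangle=V(z,\zeta)-V(z,\xi)-V(\tilde J\xi,\zeta).\tag{2.2}$$

**Lemma 2.3.** *If $E_3$ is $r$-uniformly smooth, there is $c_3$ such that $\|z-\tilde J\xi\|\le c_3V(z,\xi)^{1/s}$ for all $z\in\mathbb B$ and $\xi\in E_3$. For $s=\infty$, the right side means $c_3$.*

*Proof.* For $s=\infty$, take $c_3=2$. Otherwise, let $\delta_{E_3^*}(t)\ge ct^s$. Take $v,v'\in\mathbb B$ with $a=\|v\|\ge b=\|v'\|$ and $t=\|v-v'\|>0$. Put $l=\|v+v'\|/2$ and

$$g=\frac{a^2+b^2}2-l^2=\Big(\frac{a-b}2\Big)^2+\Big(\frac{a+b}2\Big)^2-l^2.$$

If $a-b\ge t/2$, then $g\ge t^2/16\ge\frac14(t/2)^s$. If $a-b<t/2$, then $b>0$ and $\|(b/a)v-v'\|\ge t/2$, so

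$$l\le\frac{a-b}2+b\Big(1-c\Big(\frac t{2b}\Big)^s\Big).$$

In this case $g\ge b\big(\frac{a+b}2-l\big)\ge cb^{2-s}(t/2)^s\ge c(t/2)^s$.

Finally, for $\{v,v'\}=\{z,\tilde J\xi\}$ we have $g=V(z,\xi)-2V\big(\frac{v+v'}2,\xi\big)\le V(z,\xi)$. □

**Lemma 2.4.** *The function $\omega$ in (1.2) is concave and nondecreasing, $0\le\omega\le D$, and $\omega(0)=\omega(0+)=0$. In particular, $\omega(t)/t$ is nonincreasing.*

*Proof.* The infimum in (1.2) is a convex, nonincreasing, nonnegative function of $t$, equal to $D$ at $0$. Let $t_k\downarrow0$, and choose $w_k\in S$ with $\|Gw_k\|\le t_k$ and $\phi(w_k)\le D-\omega(t_k)+t_k$. This sequence is bounded, and its weak cluster points lie in $\Omega$. Weak lower semicontinuity gives $D\le D-\omega(0+)$. □

Section 4 uses the complex interpolation spaces $[Z_0,Z_1]_\vartheta$, which we read as $Z_0$ and $Z_1$ for $\vartheta=0$ and $\vartheta=1$. We need the following facts [2, Chapters 4 and 5].

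- An operator with norms at most $M_0,M_1$ between the endpoint spaces has norm at most $M_0^{1-\vartheta}M_1^\vartheta$ between the interpolation spaces. This also applies to functionals and to single vectors.
- If $1/a=(1-\vartheta)/a_0+\vartheta/2$ with $1\le a_0\le\infty$, then, isometrically, $[\ell_{a_0},\ell_2]_\vartheta=\ell_a$ and
$$[Z_0\oplus_{a_0}Z_0,\ Z_1\oplus_2Z_1]_\vartheta=[Z_0,Z_1]_\vartheta\oplus_a[Z_0,Z_1]_\vartheta.$$

**Lemma 2.5.** (cf. [15]) *If $Z_1$ is a Hilbert space, $2\le a<\infty$, and $1/a+1/a'=1$, then $[Z_0,Z_1]_{2/a}$ is $a$-uniformly convex and $a'$-uniformly smooth.*

*Proof.* The map $(x,y)\mapsto(x+y,x-y)$ has norm at most $1$ from $Z_0\oplus_1Z_0$ to $Z_0\oplus_\infty Z_0$, and norm $\sqrt2$ on $Z_1\oplus_2Z_1$. Interpolation gives

$$\Big(\frac{\|x+y\|^a+\|x-y\|^a}2\Big)^{1/a}\le\big(\|x\|^{a'}+\|y\|^{a'}\big)^{1/a'}.$$

So the modulus of convexity is at least $(t/2)^a/a$, and the modulus of smoothness is at most $t^{a'}/a'$. □

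## 3. Main Results

The algorithm repeatedly runs a procedure $\mathrm{Sweep}(\rho,\varepsilon)$, which approximately minimizes $\phi(w)+\rho\|Gw\|$ over $S$. In a sweep, the two sides cross the interval $[0,1)$, each with its own step length. We first fix the notation for one sweep.

Put $\delta=\rho\varepsilon/6$. A *block* is a dyadic interval $I=[\alpha,\beta)\subseteq[0,1)$ assigned to one of the sides, and $|I|=\beta-\alpha$. Let $m$ be the measure with $m([\alpha,\beta))=\beta^2-\alpha^2$. The sweep builds a step function $\xi:[0,1)\to E_3$ from left to right. We write

$$v=\tilde J\xi,\qquad\lambda(0)=0,\qquad\lambda(\beta)=\frac\rho{\beta^2}\int_0^\beta v\,dm,$$

and denote by $\bar\xi_I$ and $\bar v_I$ the $m$-averages of $\xi$ and $v$ over $I$.

The *accepted* blocks of each side tile an initial segment of $[0,1)$. Suppose those of side $i$ tile $[0,\alpha)$. To *open* $I=[\alpha,\beta)$ on side $i$, let $\zeta_I$ be the $m$-average of $\xi$ over the last accepted block of that side, with $\zeta_I=0$ if $\alpha=0$. Then compute

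$$\mu_I=\frac{\alpha^2\lambda(\alpha)+\rho\,m(I)\tilde J\zeta_I}{\beta^2},\qquad x_I=P_i(\mu_I),\qquad g_I=A_ix_I.\tag{3.1}$$

Once $\xi$ has been defined on $I$, we say that $I$ *passes* if

$$\beta^2R_i(\lambda(\beta),\mu_I)\le\delta\big(V(\bar v_I,\zeta_I)+|I|\big),\tag{3.2}$$

and that it *fails* otherwise. Opening and testing a block take two calls to its side in total.

**Procedure** $\mathrm{Sweep}(\rho,\varepsilon)$

*Step 1:* Set $\alpha=0$ and $\eta_1=\eta_2=1$.

*Step 2:* Name the sides $j,k$ so that $\eta_j\ge\eta_k$. Open $I=[\alpha,\alpha+\eta_j)$ on side $j$.

*Step 3:* Repeat the following until the accepted blocks of side $k$ cover $I$. Open the next block $I'$ of length $\eta_k$ on side $k$, and give $\xi$ on $I'$ the constant value determined by

$$\frac{\xi-\zeta_I}{m(I)}+\frac{\xi-\zeta_{I'}}{m(I')}=\frac\rho\delta\,(g_I+g_{I'}).\tag{3.3}$$

If $I'$ passes, accept it. Otherwise erase $\xi$ on $I'$ and halve $\eta_k$.

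*Step 4:* If $I$ passes, accept it and replace $\alpha$ by $\alpha+\eta_j$. Otherwise erase $\xi$ on $I$, cancel the accepted blocks of side $k$ contained in $I$, and halve $\eta_j$.

*Step 5:* If $\alpha<1$, go to Step 2. Otherwise return $\bar w=(\bar x_1,\bar x_2)$, where $\bar x_i=\sum_{I\in\mathcal P_i}m(I)x_I$ and $\mathcal P_i$ is the set of accepted blocks of side $i$.

The lengths $\eta_i$ are powers of $2$ and never increase. Hence $\alpha$ is always a multiple of both, and each $I'$ in Step 3 lies in $I$. Also $\bar w\in S$, and $G\bar w=\sum_i\sum_{I\in\mathcal P_i}m(I)g_I$ is available without further calls.

**Algorithm 1**

*Step 1:* Set $n=0$ and $\rho=1$. Write $\varepsilon_n=2^{-n}$.

*Step 2:* Compute $\bar w=\mathrm{Sweep}(\rho,\varepsilon_n)$.

*Step 3:* If $\|G\bar w\|\le\varepsilon_n$, set $w_n=(x_{1,n},x_{2,n})=\bar w$ and increase $n$ by one. Otherwise double $\rho$. Go to Step 2.

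Let $N_i(n)$ be the total number of calls to side $i$ made until $w_n$ is produced, and put

$$W_n=\varepsilon_n+\omega(\varepsilon_n).$$

By Lemma 2.4, $W_n$ decreases to $0$.

**Theorem 3.1.** *Let $E_1,E_2$ be uniformly convex, let $E_3$ be any real Banach space, and let $\Omega\ne\emptyset$.*

*(i) Algorithm 1 produces each $w_n$ after finitely many calls. Moreover, $w_n\in S$, $\|Gw_n\|\le\varepsilon_n$, and $\{w_n\}$ converges strongly to $\hat w=\Pi_\Omega u$.*

*(ii) Fix $i\in\{1,2\}$. Suppose that $E_i$ is $p_i$-uniformly convex and that $E_3$ is $r$-uniformly smooth, $1\le r\le2$. Put $1/\theta_i=1/p_i+1-1/r$. Then, for all $n\ge0$,*

$$\|x_{i,n}-\hat x_i\|\le K_iW_n^{1/p_i},\tag{3.4}$$

$$N_i(n)\le K_i\Big(\frac{\|A_i\|W_n^{1/p_i}}{\varepsilon_n}\Big)^{\theta_i}+10\,(2n+3+\log_2W_0),\tag{3.5}$$

*where $K_i$ depends only on $E_i$, $E_3$, $p_i$, and $r$. In particular, $N_i(n)=o(\varepsilon_n^{-\theta_i})$ for each fixed problem.*

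*Proof.* **First, we show that short blocks pass.** Consider a block $I=[\alpha,\beta)$ of side $i$ in $\mathrm{Sweep}(\rho,\varepsilon)$. Put $\eta=|I|$ and $e=\|\bar v_I-\tilde J\zeta_I\|\le2$. We have

$$\beta^2\lambda(\beta)=\alpha^2\lambda(\alpha)+\rho\,m(I)\bar v_I.\tag{3.6}$$

Both $\lambda(\beta)$ and $\mu_I$ have norm at most $\rho$. Since $m(I)\le2\beta\eta$, (3.1) and (3.6) give

$$\|\lambda(\beta)-\mu_I\|\le2\rho\eta e/\beta.\tag{3.7}$$

Apply Lemma 2.2(a), distinguishing the cases $\beta\le\sqrt\eta$ and $\beta>\sqrt\eta$. This yields

$$\beta^2R_i(\lambda(\beta),\mu_I)\le4\rho\eta\,\beta\,\chi(4\rho\eta/\beta)\le4\rho\eta\max\{\sqrt\eta\,\sup\chi,\ \chi(4\rho\sqrt\eta)\}.$$

The right side is at most $\delta\eta$ for all sufficiently small $\eta$, wherever $I$ lies. So $\eta_i$ is halved only finitely often. Denote its last value by $\eta_i^*$.

Under the hypotheses of (ii), we can estimate $\eta_i^*$. Write $p,q,\theta$ for $p_i,q_i,\theta_i$, and set

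$$T=\|A_i\|\delta^{1/p}/\varepsilon,\qquad U=V(\bar v_I,\zeta_I)+\eta.$$

Lemma 2.3 gives $e\le c_3U^{1/s}$. Since $\eta\le U$ and $1/\theta=1/p+1/s\le1$, we get

$$\eta e\le c_3\,\eta^{1/\theta}U^{1-1/\theta+1/s}=c_3\,\eta^{1/\theta}U^{1/q}.$$

Now use Lemma 2.2(b) and (3.7), together with $\beta^{2-q}\le1$ and $2\rho\|A_i\|=12\delta^{1/q}T$. We obtain

$$\beta^2R_i(\lambda(\beta),\mu_I)\le\big(cT\eta^{1/\theta}\big)^q\,\delta U,\qquad c=12c_3\kappa_i^{-1/p}.$$

Thus $I$ passes whenever $cT\eta^{1/\theta}\le1$, and therefore

$$1/\eta_i^*\le\max\{1,\ 2(cT)^\theta\}.\tag{3.8}$$

**Second, we count the calls in one sweep.** At any moment, each block opened on side $i$, except possibly one awaiting its test, is currently accepted, has failed, or has been cancelled.

- The accepted blocks are disjoint, so their total length is at most $1$.
- Each failure halves $\eta_i$, so the failed blocks have total length at most $2$.
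- The blocks cancelled by one failure on the other side are disjoint and lie in that failed block. So the cancelled blocks also have total length at most $2$.

Every block of side $i$ has length at least $\eta_i^*$. Hence the sweep terminates, having opened at most $5/\eta_i^*$ blocks on side $i$. Under the hypotheses of (ii), (3.8) shows that it makes at most

$$10+20(cT)^\theta\tag{3.9}$$

calls to side $i$.

**Third, we prove that the output of a sweep satisfies**

$$\phi(\bar w)+\rho\|G\bar w\|\le D+\rho\varepsilon/2.\tag{3.10}$$

Whenever $\xi$ is erased on an interval, every block that remains accepted lies to the left of that interval. Consequently, (3.1) and (3.2) hold for all blocks of $\mathcal P_1$ and $\mathcal P_2$ with the final function $\xi$. At each point of $[0,1)$, (3.3) holds for the two accepted blocks containing that point.

Below, $\sum_I$ runs over the accepted blocks of both sides. Fix $z\in\mathbb B$. Apply the functional $z-v$ to (3.3), use (2.2), and integrate with respect to $m$. Jensen's inequality in each variable of $V$ gives

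$$\begin{aligned}\frac\rho\delta\sum_Im(I)\langle z-\bar v_I,g_I\rangle&=\sum_I\frac1{m(I)}\int_I\big[V(z,\zeta_I)-V(z,\xi)-V(v,\zeta_I)\big]\,dm\\&\le\sum_I\big[V(z,\zeta_I)-V(z,\bar\xi_I)-V(\bar v_I,\zeta_I)\big].\end{aligned}$$

On each side, the first two terms telescope to at most $V(z,0)\le1/2$. Therefore

$$\rho\langle z,G\bar w\rangle-\delta\le\sum_I\big[\rho\,m(I)\langle\bar v_I,g_I\rangle-\delta V(\bar v_I,\zeta_I)\big].\tag{3.11}$$

For $I=[\alpha,\beta)\in\mathcal P_i$, the definition of $R_i$, (3.6), and (3.2) give

$$\begin{aligned}\beta^2d_i(\lambda(\beta))&=\alpha^2\mathcal L_i(x_I,\lambda(\alpha))+m(I)\mathcal L_i(x_I,\rho\bar v_I)-\beta^2R_i(\lambda(\beta),\mu_I)\\&\ge\alpha^2d_i(\lambda(\alpha))+m(I)\phi_i(x_I)+\rho\,m(I)\langle\bar v_I,g_I\rangle-\delta V(\bar v_I,\zeta_I)-\delta|I|.\end{aligned}$$

Sum over the blocks of both sides. By the convexity of $\phi_i$ and (3.11),

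$$d_1(\lambda(1))+d_2(\lambda(1))\ge\phi(\bar w)+\rho\langle z,G\bar w\rangle-3\delta.$$

The left side is at most $\phi(\hat w)+\langle\lambda(1),G\hat w\rangle=D$. Since $3\delta=\rho\varepsilon/2$, taking the supremum over $z\in\mathbb B$ proves (3.10).

**Fourth, we bound $\rho$ and prove convergence.** Suppose that $\mathrm{Sweep}(\rho,\varepsilon)$ returns a point with $t=\|G\bar w\|>\varepsilon$. By (3.10) and Lemma 2.4,

$$\frac{\rho t}2<\rho t-\frac{\rho\varepsilon}2\le D-\phi(\bar w)\le\omega(t)\le\frac{t\,\omega(\varepsilon)}\varepsilon.$$

So $\rho$ is doubled at accuracy $\varepsilon$ only if $\rho<2\omega(\varepsilon)/\varepsilon$. The ratio $\omega(\varepsilon_n)/\varepsilon_n$ is nondecreasing in $n$. Hence every value of $\rho$ used at accuracy $\varepsilon_n$ satisfies

$$\rho\le\max\{1,\ 4\omega(\varepsilon_n)/\varepsilon_n\}\le4W_n/\varepsilon_n.\tag{3.12}$$

Thus each $w_n$ is produced after finitely many sweeps.

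By (3.10) and (3.12), $\phi(w_n)\le D+2W_n$, so $\{w_n\}$ is bounded. The midpoint of $w_n$ and $\hat w$ belongs to $S$ and has residual at most $\varepsilon_n$. The value of $\phi$ there is at least $D-\omega(\varepsilon_n)$. It follows that

$$\Theta_1(x_{1,n},\hat x_1)+\Theta_2(x_{2,n},\hat x_2)=\phi(w_n)+D-2\phi\Big(\frac{w_n+\hat w}2\Big)\le4W_n.\tag{3.13}$$

Lemma 2.1 now gives (i) and (3.4).

**Finally, we add up the calls.** Let $\rho_n$ be the value of $\rho$ in the sweep that produces $w_n$. By (3.12), the number of sweeps up to and including that one is

$$n+1+\log_2\rho_n\le2n+3+\log_2W_0.$$

From one sweep to the next, either $\rho$ doubles or $\varepsilon$ halves. Since $q\le p$, the quantity $T=6^{-1/p}\|A_i\|\rho^{1/p}\varepsilon^{-1/q}$ is multiplied by at least $2^{1/p}$ each time. By (3.12), its last value is at most $\|A_i\|W_n^{1/p}/\varepsilon_n$. Summing (3.9) therefore gives

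$$N_i(n)\le10(2n+3+\log_2W_0)+\frac{20c^\theta}{1-2^{-\theta/p}}\Big(\frac{\|A_i\|W_n^{1/p}}{\varepsilon_n}\Big)^\theta.$$

This is (3.5). The last assertion of (ii) follows from $W_n\to0$. □

**Remark 3.2.** Part (i) reaches the limit in [18, Theorem 3.1] without smoothness of any space, without convexity of power type, and without any condition on $E_3$. Under the hypotheses of [18], part (ii) applies to both sides, at least with $r=1$. The algorithm does not use $\|A_i\|$, $\kappa_i$, $c_3$, $r$, or $\omega$. The other side enters (3.4) and (3.5) only through $\omega$.

Call $\psi:[0,\infty)\to[0,\infty)$ a *modulus* if it is concave and nondecreasing with $\psi(0)=0<\psi(1)$.

**Corollary 3.3.** *Assume the hypotheses of Theorem 3.1(ii), and let $\omega\le\psi$ for a modulus $\psi$. For each $\varepsilon\in(0,1]$, Algorithm 1 produces a point $w_n\in S$ with*

$$\|Gw_n\|\le\varepsilon,\qquad\|x_{i,n}-\hat x_i\|\le K\psi(\varepsilon)^{1/p_i},$$
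$$N_i(n)\le K\Big(\frac{\|A_i\|\psi(\varepsilon)^{1/p_i}}\varepsilon\Big)^{\theta_i}+K\log\frac2\varepsilon,$$

*where $K$ depends only on $E_i,E_3,p_i,r$, and $\psi(1)$.*

*In particular, if $\omega(t)\le c\,t^\gamma$ for some $c>0$ and $0<\gamma\le1$, then the error $\|x_{i,n}-\hat x_i\|\le h$ is reached after*

$$O\big(h^{-\theta_i(p_i-\gamma)/\gamma}\big)\qquad(h\to0)$$

*calls to side $i$. If $0\in\operatorname{int}(A(C)-B(Q))$, one may take $\gamma=1$.*

*Proof.* Choose $n$ with $\varepsilon/2<\varepsilon_n\le\varepsilon$. Concavity gives $\psi(\varepsilon)\ge\psi(1)\varepsilon$, so $W_n\le(1+1/\psi(1))\psi(\varepsilon)$. Also $W_0\le1+\psi(1)$. The estimates follow from (3.4) and (3.5). In the power case, take $\varepsilon$ proportional to $h^{p_i/\gamma}$.

Suppose $0\in\operatorname{int}G(S)$. By the Robinson–Ursescu theorem [16], there are a bounded set $S_0\subseteq S$ and $a>0$ such that $G(S_0)$ contains the closed ball of radius $a$ about $0$. Given $w\in S$ with $\|Gw\|=t>0$, choose $w'\in S_0$ with $Gw'=-aGw/t$. Then $(aw+tw')/(a+t)\in\Omega$, so $(a+t)D\le a\phi(w)+t\phi(w')$. Hence $\omega(t)\le t\sup_{S_0}\phi/a$. □

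In Hilbert spaces, with $p_1=p_2=r=2$, we have $\theta_i=1$ and $\Theta_i(x,x')=\|x-x'\|^2/4$. The calls are metric projections:

$$P_1(\lambda)=P_C(u_1-A^*\lambda),\qquad P_2(\lambda)=P_Q(u_2+B^*\lambda).$$

Estimates (3.5) and (3.13) then read as follows.

**Corollary 3.4.** *Let $E_1,E_2,E_3$ be Hilbert spaces, $p_1=p_2=2$, and $\Omega\neq\emptyset$. Then $\|w_n-P_\Omega u\|\le4\sqrt{W_n}$ and, for an absolute constant $K$,*

$$N_i(n)\le K\|A_i\|\,2^n\sqrt{W_n}+10(2n+3+\log_2W_0),\qquad i=1,2.$$

## 4. Worst-Case Examples

This section shows that Corollary 3.3 is sharp even when the other side is completely known. By symmetry, it is enough to treat side 1. We consider the problems

$$E_1=C=X,\quad E_2=\mathbb R,\quad Q=\{1\},\quad E_3=Y,\quad By=yb,\quad u=(0,1),\quad p_1=p.\tag{4.1}$$

Here $\hat x_1$ is the minimum norm solution $\hat x$ of $Ax=b$, and $D=\|\hat x\|^p/p$.

A *method with $N$ queries* knows all the data except the bounded operator $A$. It adaptively chooses $N$ queries, each a vector $x\in X$ or a functional $\lambda\in Y^*$, and receives $Ax$ or $A^*\lambda$. It then returns a vector of $X$. All other computation is free.

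The spaces below consist of functions on a set $\mathcal T$, with unit vectors $e_\tau$. The *coordinates* of $x\in X$ and $\lambda\in Y^*$ are $x(\tau)$ and $\lambda(\tau):=\langle\lambda,e_\tau\rangle$. A method may depend on a random seed. In that case we assume only that, for each fixed $A$, the coordinates of its queries and of its output are random variables.

**Theorem 4.1.** *Let $2\le p<\infty$, $1\le r\le2$, and $1/\theta=1/p+1-1/r$. There are a $p$-uniformly convex, uniformly smooth space $X$ and an $r$-uniformly smooth space $Y$, both nonseparable, with the following property.*

*Let $\psi$ be a modulus, let $L,\varepsilon>0$, and let $N$ be an integer with*

$$1\le N\le M:=\big(L\psi(\varepsilon)^{1/p}/\varepsilon\big)^\theta.$$

*Then there is $b\in Y$ such that, for every deterministic or randomized method with $N$ queries, there is an operator $A$ with $\|A\|\le L$ for which (4.1) is consistent, $\omega\le\psi$, and the output $x$ satisfies, almost surely,*

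$$\|x-\hat x\|\ge\frac{\psi(\varepsilon)^{1/p}}{64},\qquad\|Ax-b\|\ge\frac\varepsilon{256}.$$

*For $p=r=2$, both spaces are Hilbert spaces.*

The proof follows the classical resisting oracle scheme (see [6, 13]), with a difference operator hidden along a branch of a tree. Norms defined by suprema over branches are familiar from Hagler's tree space [7].

*Proof.* **First, we construct the spaces.** Let $\mathcal T$ be the tree of finite sequences of real numbers, with the empty sequence $o$ as its root. Every node has uncountably many children. For a node $\sigma$, let $o=\sigma_1,\dots,\sigma_n=\sigma$ be the path leading to it, and let $\mathbf 1_\sigma$ be the indicator of this path. With the convention $x(\sigma_0)=0$, define

$$A_\sigma x=\sum_{k=1}^n\big(x(\sigma_k)-x(\sigma_{k-1})\big)e_{\sigma_k},\qquad\Sigma_\sigma y=\sum_{k=1}^ny(\sigma_k).$$

Let $Z_{\rm var}$ and $Z_{\rm sum}$ be the Banach spaces of complex functions on $\mathcal T$ with the respective norms

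$$\|x\|_{\rm var}=\sup_\sigma\|A_\sigma x\|_1,\qquad\|y\|_{\rm sum}=\sup_\sigma|\Sigma_\sigma y|.$$

Both embed in $\ell_\infty=\ell_\infty(\mathcal T)$, because $\|x\|_\infty\le\|x\|_{\rm var}$ and $\|y\|_\infty\le2\|y\|_{\rm sum}$. With $s$ conjugate to $r$, let $X$ and $Y$ consist of the real-valued elements of the following spaces.

*Case 1: $p\le s$.* Take $X=\ell_p$ and $Y=[Z_{\rm sum},\ell_2]_{2/s}$.

*Case 2: $p>s$.* Take $X=[Z_{\rm var},\ell_2]_{2/p}$ and $Y=\ell_r$.

Lemma 2.5 gives the required convexity and smoothness. We verify three properties for a node $\sigma$ whose path has $n$ nodes.

**(a)** $\|x\|_p\le\|x\|_X$, $\ \|A_\sigma\|_{X\to Y}\le2$, $\ \|\Sigma_\sigma\|_{Y^*}\le n^{1/s}$, and $\|\mathbf 1_\sigma\|_X\le2n^{1/p}$.

**(b)** Every $y\in Y$ supported on the path equals $A_\sigma z$ for some $z$ with $\|z\|_X\le2n^{1/\theta}\|y\|_Y$.

**(c)** For each element of $X$ or $Y^*$ and each $c>0$, only finitely many children of $\sigma$ carry a coordinate of absolute value at least $c$.

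In both cases, $A_\sigma$ has norm at most $2$ on $\ell_2$. For (b), we take $z(\sigma_k)=\Sigma_{\sigma_k}y$ on the path and $z=0$ elsewhere, so that $A_\sigma z=y$.

In Case 1, $\Sigma_\tau A_\sigma x$ is the value of $x$ at the last node common to the paths of $\sigma$ and $\tau$. So $A_\sigma:\ell_\infty\to Z_{\rm sum}$ has norm at most $1$. Interpolation gives $\|A_\sigma x\|_Y\le2\|x\|_s\le2\|x\|_p$. The functional $\Sigma_\sigma$ has norm at most $1$ on $Z_{\rm sum}$ and $\sqrt n$ on $\ell_2$, hence at most $n^{1/s}$ on $Y$. The rest of (a) is immediate. Moreover, $\|z\|_p\le n^{1/p}\|z\|_\infty\le n^{1/p+1/s}\|y\|_Y$, which gives (b).

In Case 2, interpolating the inclusion $Z_{\rm var}\subset\ell_\infty$ gives $\|x\|_p\le\|x\|_X$. Let $q$ be conjugate to $p$, so that $q<r$. Since $A_\sigma:Z_{\rm var}\to\ell_1$ has norm at most $1$, we get $\|A_\sigma x\|_r\le\|A_\sigma x\|_q\le2\|x\|_X$. The bound on $\Sigma_\sigma$ is Hölder's inequality. A path that leaves the path of $\sigma$ never returns to it. Therefore

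$$\|\mathbf 1_\sigma\|_{\rm var}\le2,\qquad\|z\|_{\rm var}\le2\|y\|_1\le2n^{1/s}\|y\|_r.$$

Also $\|\mathbf 1_\sigma\|_2=\sqrt n$ and $\|z\|_2\le n^{1/2+1/s}\|y\|_r$. The inequality $\|\cdot\|_X\le\|\cdot\|_{\rm var}^{1-2/p}\|\cdot\|_2^{2/p}$ completes (a) and (b).

For elements of $X$, (c) follows from $X\subseteq\ell_p$. For functionals, consider a signed sum of unit vectors at $k$ distinct children of $\sigma$. In Case 1, its norms in $Z_{\rm sum}$ and $\ell_2$ are $1$ and $\sqrt k$, so its norm in $Y$ is at most $\sqrt k$. In Case 2, its norm is $k^{1/r}$ with $r>1$. In both cases the norm is $o(k)$, which proves (c) for $Y^*$.

Property (c) has a consequence for a random element of $X\cup Y^*$ with measurable coordinates: only countably many children of $\sigma$ carry a coordinate that is nonzero with positive probability. Otherwise, for some $c>0$, there would be an infinite sequence of children whose coordinates each have absolute value at least $c$ with probability at least $c$. With probability at least $c$, infinitely many of these events would occur, contrary to (c).

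**Second, we choose the operator.** Put

$$h=\psi(\varepsilon)^{1/p},\qquad n=4\lfloor M\rfloor,\qquad a=\frac h{32\,n^{1/p}},\qquad b=\frac{La}2\,e_o.$$

Then $N+1\le n/2$. Since $\theta\ge1$, we also have

$$n^{1/\theta}\le4Lh/\varepsilon.\tag{4.2}$$

Fix a method. Denote its queries by $f_1,\dots,f_N$ and its output by $f_{N+1}$. We construct a path starting from $\sigma_1=o$. Given $\sigma_j$, let *run $j$* be the run of the method with the operator $\frac L2A_{\sigma_j}$. All runs use the same seed. By the consequence of (c) above, we can choose a nonrandom child $\sigma_{j+1}$ of $\sigma_j$ at which all of $f_1,\dots,f_{N+1}$ in run $j$ vanish almost surely.

We claim that in run $j$, almost surely,

$$f_l(\sigma_k)=0\quad\text{whenever }l\le N+1\text{ and }l<k\le j.\tag{4.3}$$

This is vacuous for $j=1$. Assume it holds for $j$, and observe that

$$(A_{\sigma_{j+1}}-A_{\sigma_j})x=\big(x(\sigma_{j+1})-x(\sigma_j)\big)e_{\sigma_{j+1}}.$$

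In run $j$, the queries with $l<j$ vanish at both $\sigma_j$ and $\sigma_{j+1}$ almost surely. Whether they are vectors or functionals, they receive the same answers from the two operators. Hence runs $j$ and $j+1$ have the same $f_l$ for $l\le\min\{j,N+1\}$, almost surely. This proves (4.3) for $j+1$.

Take $\sigma=\sigma_n$ and $A=\frac L2A_\sigma$. Then $\|A\|\le L$. The solutions of $Ax=b$ are exactly the elements of $X$ that equal $a$ on the path. In particular, $a\mathbf 1_\sigma$ is a solution, and (a) gives $\|\hat x\|\le h/16$.

By (4.3), the output $x$ vanishes almost surely at the last $n/2$ nodes of the path. Therefore

$$\|x-\hat x\|_X\ge\|x-\hat x\|_p\ge a(n/2)^{1/p}\ge h/64.$$

Moreover, $\Sigma_\sigma(Ax-b)=\frac L2(x(\sigma_n)-a)=-La/2$. By (a) and (4.2),

$$\|Ax-b\|\ge\frac{La}{2n^{1/s}}=\frac{Lh}{64\,n^{1/\theta}}\ge\frac\varepsilon{256}.$$

**Finally, we check that $\omega\le\psi$.** Let $x'\in X$ satisfy $\|Ax'-b\|\le t$. This residual is supported on the path. By (b) and (4.2), there is $z$ with $A(x'-z)=b$ and

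$$\|z\|\le4n^{1/\theta}t/L\le16ht/\varepsilon.$$

Thus $\|\hat x\|-\|x'\|\le16ht/\varepsilon$. By convexity,

$$\frac{\|\hat x\|^p}p-\frac{\|x'\|^p}p\le\|\hat x\|^{p-1}\,\frac{16ht}\varepsilon\le\frac{h^pt}\varepsilon.$$

We also have $\omega\le D\le h^p$. Since $\psi$ is concave and nondecreasing, it follows that

$$\omega(t)\le\psi(\varepsilon)\min\{1,t/\varepsilon\}\le\psi(t).\qquad\square$$

**Remark 4.2.** The upper and lower bounds can be compared at the same budget. Fix $L$ and $\psi$, and regard $M$ in Theorem 4.1 as a function $M(\varepsilon)$. It is continuous, and it grows at least like a positive power of $1/\varepsilon$ as $\varepsilon\to0$. For $c\ge1$, concavity gives

$$\psi(c\varepsilon)\le c\,\psi(\varepsilon),\qquad M(c\varepsilon)\le c^{-\theta(1-1/p)}M(\varepsilon).$$

For large $N$, choose $\varepsilon$ with $M(\varepsilon)=N$. Apply Corollary 3.3 at accuracy $c\varepsilon$, where $c$ is a sufficiently large constant. On every problem with $\|A\|\le L$ and $\omega\le\psi$, Algorithm 1 then reaches error $O(\psi(\varepsilon)^{1/p})$ within $N$ applications of $A$ and $A^*$. By Theorem 4.1, every method with this budget has error at least $\psi(\varepsilon)^{1/p}/64$ on some such problem. This answers Question 1.1.

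The lower bound concerns the worst case over spaces with the given exponents. It does not exclude faster methods for particular spaces or operators.

## References

[1] H.A. Abass, O.K. Oyewole, M. Aphane, On split equality monotone variational inclusion and fixed point problems in reflexive Banach spaces, Topol. Methods Nonlinear Anal. 64 (2024) 317-338.

[2] J. Bergh, J. Löfström, Interpolation Spaces: An Introduction, Springer, Berlin, 1976.

[3] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221-239.

[4] P.L. Combettes, Q.V. Nguyen, Solving composite monotone inclusions in reflexive Banach spaces by constructing best Bregman approximations from their Kuhn-Tucker set, J. Convex Anal. 23 (2016) 481-510.

[5] J. Flemming, Existence of variational source conditions for nonlinear inverse problems in Banach spaces, J. Inverse Ill-Posed Probl. 26 (2018) 277-286.

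[6] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015) 1-14.

[7] J. Hagler, A counterexample to several questions about Banach spaces, Studia Math. 60 (1977) 289-308.

[8] B. Hofmann, B. Kaltenbacher, C. Pöschl, O. Scherzer, A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators, Inverse Probl. 23 (2007) 987-1010.

[9] Q. Jin, Convergence rates of a dual gradient method for constrained linear ill-posed problems, Numer. Math. 151 (2022) 841-871.

[10] G. Lan, Y. Ouyang, Accelerated gradient sliding for structured convex optimization, Comput. Optim. Appl. 82 (2022) 361-394.

[11] J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces II, Springer, Berlin, 1979.

[12] A. Moudafi, A relaxed alternating CQ-algorithm for convex feasibility problems, Nonlinear Anal. 79 (2013) 117-121.

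[13] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153-175.

[14] Yu. Nesterov, Universal gradient methods for convex optimization problems, Math. Program. 152 (2015) 381-404.

[15] G. Pisier, Some applications of the complex interpolation method to Banach lattices, J. Analyse Math. 35 (1979) 264-281.

[16] S.M. Robinson, Regularity and stability for convex multivalued functions, Math. Oper. Res. 1 (1976) 130-143.

[17] F. Schöpfer, T. Schuster, A.K. Louis, An iterative regularization method for the solution of the split feasibility problem in Banach spaces, Inverse Probl. 24 (2008) 055008.

[18] M. Wang, T. Xu, L. Shi, Strong convergence of an iterative algorithm for the split equality problem in Banach spaces, J. Nonlinear Funct. Anal. 2022 (2022) 35.

[19] Y. Wu, Y. Ouyang, Z. Zhang, Q. Luo, Universal and parameter-free gradient sliding for composite optimization, arXiv:2603.23492, 2026.

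[20] H.K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991) 1127-1138.

[21] A. Yurtsever, Q. Tran-Dinh, V. Cevher, A universal primal-dual convex optimization framework, Advances in Neural Information Processing Systems 28, 2015.

[22] S.B. Zegeye, H. Zegeye, M.G. Sangago, O.A. Boikanyo, S.T. Woldeamanuel, An inertial method for a solution of split equality of monotone inclusion and the $f$-fixed point problems in Banach spaces, Math. Methods Appl. Sci. 46 (2023) 2884-2905.

[23] J. Zhang, P. Jaillet, Multi-timescale primal dual hybrid gradient with application to distributed optimization, arXiv:2506.15387, 2025.
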